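# The Marginal Loss of Switching in the Two-Armed Gaussian Bandit Is $\tilde\Theta(\lambda^{2/3}n^{1/6})$

Claude

*Autonomous unpublished manuscript*

## Abstract

A few switches suffice for a stochastic bandit algorithm to attain regret of the optimal order. How much must it lose against the *best* policy that switches freely? We answer this question, up to logarithmic factors, for two Gaussian arms. Let $R_n$ be the exact minimax regret over $n$ rounds. With $S$ expected switches, the best worst-case regret is $R_n+\tilde\Theta(\sqrt n/S^2)$, for $\mathrm{polylog}(n)\le S\le n^{1/4}/\mathrm{polylog}(n)$. If a switch costs $\lambda\in[1,\sqrt n]$, the minimax value of regret plus switching cost is $R_n+\tilde\Theta(\lambda^{2/3}n^{1/6})$. The upper bound also transfers any gap-dependent regret guarantee for similar arms to a policy with few switches. Both bounds rest on a regularity theorem for the Bayes-optimal policy, which holds uniformly over priors and needs no formula for that policy.

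## 1 Introduction

The two-armed bandit is the basic model of learning while acting. Its minimax regret $R_n$ has order $\sqrt n$ [15, 19]. For Gaussian rewards, $R_n$ is described by a dynamic program with a least favourable prior [14], but no closed form is known for the value, the prior or the policy.

Changing arms is often costly. The MSMR paper [2] proposes to measure this cost by the *marginal loss*: the amount by which regret plus $\lambda$ times the number of switches exceeds its best possible value. That paper uses an upper bound for UCB in place of the best possible regret, and obtains $O(\lambda\sqrt{\log n})$ at a fixed instance. It singles out arms with similar rewards as a main difficulty. When the gap is $n^{-1/2}$, its bounds trade about $S$ switches for about $\sqrt n/S$ additional regret.

We study marginal loss against the true optimum. This raises two difficulties. **(1) The benchmark is not explicit.** Losing any constant factor in regret already costs order $\sqrt n$, so we must imitate the optimal policy itself. **(2) The usual lower bounds are too coarse.** They estimate regret up to a constant factor, whereas we must separate two values that agree to first order.

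Our contributions are as follows.

- We determine the trade-off between switches and marginal regret. It is $\sqrt n/S^2$, up to logarithmic factors. In particular, $\tilde\Theta(n^{1/4})$ switches are necessary and sufficient to come within an additive $\mathrm{polylog}(n)$ of $R_n$.
- We show that the minimax marginal loss is $\tilde\Theta(\lambda^{2/3}n^{1/6})$. Thus no algorithm has polylogarithmic marginal loss in the worst case.
- We show that the Bayes-optimal decision follows, up to a small error, a threshold of polylogarithmic total variation in rescaled units. The underlying comparison inequality drives both bounds.

**Table 1: Guarantees for two arms, with logarithmic factors omitted.**

| Method | Benchmark | Switches | Marginal regret | Marginal loss |
|---|---|---|---|---|
| Few batches [8, 12, 17] | $R_n$ | $1$ | $\le\sqrt n$ | $\le\sqrt n+\lambda$ |
| MSMR [2], gap $n^{-1/2}$, tuned | bound for UCB | $S$ | $\le\sqrt n/S$ | $\le\lambda^{1/2}n^{1/4}$ |
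| This paper, upper bound | $R_n$ | $S$ | $\le\sqrt n/S^2$ | $\le\lambda^{2/3}n^{1/6}$ |
| This paper, every policy | $R_n$ | $S$ | $\ge\sqrt n/S^2$ | $\ge\lambda^{2/3}n^{1/6}$ |

## 2 Related Works

**Phased Bandits:** Regret $\tilde O(\sqrt n)$ is attainable with $O(\log\log n)$ switches or batches [8, 12, 17], and [18] finds the regret exponents for smaller budgets. These results concern the order of regret. Closest to our setting is Kolnogorov [14], who studies the exact Gaussian minimax risk with equal batches. He derives its limiting equation and reports that 50 batches lose about 2%. We use his reduction to symmetric priors that are flat in the common reward level. We know of no earlier determination of the rate at which a switching constraint ceases to matter.

**Switching Cost:** At a fixed instance, switching costs do not change the leading logarithmic term of regret [1]. For adversarial rewards they change the minimax exponent to $2/3$ [10]. Continuum limits for experts with switching costs appear in [3]. The exponents we obtain have precedents in explicitly solvable models. Small fixed costs produce cube-root hysteresis bands in economics [11], and the $r$-round information cost of AND converges at rate $r^{-2}$ [7].

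**Techniques:** The recursion for the difference of action values is due to Berry [5]. We treat it as a monotone conservative scheme and use the $L^1$ contraction familiar from [9]. Deriving time regularity from scaling and comparison is an idea of Bénilan and Crandall [4]. Feeding a simulated policy from reward queues follows [13]. The invariance reduction is the Hunt–Stein argument [16].

## 3 Problem Setup

**Regret.** Arm $i\in\{1,2\}$ gives independent $N(\mu_i,1)$ rewards. An instance is any $\mu\in\mathbb R^2$ with gap $\Delta=|\mu_1-\mu_2|\le1$. Policies may randomize and know the horizon $n$. The regret $Reg(\pi,\mu)$ is $\Delta$ times the expected number of pulls of the worse arm.

**Switching Cost.** Let $C(\pi,\mu)$ be the expected number of rounds whose arm differs from that of the preceding round.

**Marginal Loss.** Define
$$R_n(\lambda)=\inf_\pi\sup_\mu\,[Reg(\pi,\mu)+\lambda C(\pi,\mu)],\qquad R_n=R_n(0).$$
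The minimax marginal loss is $R_n(\lambda)-R_n$.

**Conventions.** Throughout, $n$ exceeds an absolute constant, and
$$L=\ln n,\qquad \Theta=L^{10},\qquad A=\Theta^{14},\qquad s=\Theta^{-6},\qquad r=n^{-1/4}.$$
A tilde on asymptotic notation hides absolute powers of $L$. A quantity is *negligible*, written $\nu$, if it is $O(n^{-c})$ for every $c$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All estimates are uniform over priors and policies.

**Rescaling.** Let one round last $1/n$, and divide rewards and regret by $\sqrt n$. Playing arm $i$ for time $\epsilon$ then gives a $N(m_i\epsilon,\epsilon)$ reward, where $m_i=\sqrt n\mu_i$. Put $\theta=m_1-m_2$. If arm $i$ has been played for time $T_i$ with total reward $Y_i$, set
$$t=T_1+T_2,\qquad k=1-t,\qquad I=\frac{T_1T_2}{t},\qquad X=\frac{T_2Y_1-T_1Y_2}{t},$$
with $I=X=0$ at $t=0$. The *state* is $x=(T,X)$. It is a *grid state* if $nT$ has integer entries. We write $|T|$ for the $\ell_1$ norm and $e_i$ for the unit vectors. Primed symbols refer to a second state $x'$.

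A policy is *invariant* if it uses only differences between rewards. It suffices to consider such policies (Lemma B.2). Under them, $X=B(I)+\theta I$ for a standard Brownian motion $B$ (Lemma B.3).

**Bayesian Benchmark.** A prior $\Pi$ on $\theta$ is *local* if it is symmetric and supported on $1/n\le|\theta|\le\Theta$. Let $V(x)$ be the least posterior expected scaled regret from $x$ onward, and let $V_\Pi$ be its initial value. Let $Q_i(x)$ be the same minimum when the next pull must be arm $i$. Put
$$w=n(Q_2-Q_1),\qquad g_1=w^-,\qquad g_2=w^+ .$$
Thus $w>0$ favours arm 1. If $i_t$ is the arm played at time $t$, telescoping gives
$$\text{scaled Bayes regret}=V_\Pi+\frac1n\,\mathbb E\sum_t g_{i_t}(x_t).\tag{1}$$

## 4 Algorithms

The Buffered Threshold algorithm $\mathrm{BT}(\Pi,\ell)$ takes a local prior and a chunk length $\ell\in[r^2,1]$ with $n\ell$ an integer. It simulates a nearly Bayes-optimal policy and buys that policy's samples in chunks. Let $\beta_0=3\ln\Theta/(4\Theta)$.

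**Phase 1:** Choose $s_1\in(\beta_0^2/(2L^2),\,\beta_0^2/L^2]$ with $ns_1$ a power of two. Both arms are played up to time $s_1$ on a doubling schedule.

**Phase 2:** Define the threshold
$$b(T)=\min\Big\{\Theta,\ \inf_{x'}\big[X'+2\Theta A^3|T-T'|/k'\big]\Big\}.$$
The infimum is over grid states with $t'\ge s$, $k'\ge r$, $|X'|\le\Theta$ and $w(x')\ge Ar^2$.

To protect against large gaps, let
$$\mathcal U_2=\{T:\ T_2\le L^2/\Theta^2,\ \ L^6/\Theta^2\le T_1\le1/4\},$$
and let $\mathcal U_1$ be its mirror image. Set $b^*=\max(b,\beta_0)$ on $\mathcal U_2$, $b^*=\min(b,-\beta_0-2Ar)$ on $\mathcal U_1$, and $b^*=b$ elsewhere. The simulated policy requests
$$\begin{cases}\text{arm }2&\text{if }k\ge r\text{ and }X<b^*(T),\\ \text{arm }1&\text{if }k\ge r\text{ and }X\ge b^*(T)+2Ar,\\ \text{a Bayes-optimal arm}&\text{otherwise.}\end{cases}\tag{2}$$

**Stop Rule:** In either phase, once $|X|>L\sqrt I/4$, the simulated policy commits forever to the empirically better arm.

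> **Algorithm 1** $\mathrm{BT}(\Pi,\ell)$, with all choices subject to the stop rule
>
> 1. For $j=0,1,\dots,\log_2(ns_1)$, play arm 1 until $T_1=2^j/n$, then arm 2 until $T_2=2^j/n$.
> 2. Create an empty queue for each arm.
> 3. While real time remains:
>    - Let $i$ be the arm requested by (2) at the simulated state.
>    - If queue $i$ is empty, play arm $i$ for time $\ell$, or until the horizon, and enqueue the rewards.
>    - Remove the oldest reward from queue $i$ and update the simulated state.

Unused samples cost at most $\ell|\theta|$. There are about $1/\ell$ chunks, but we show that only $\tilde O(\ell^{-1/2})$ of them start with a switch.

## 5 Theoretical Analysis

Fix a local prior $\Pi$. Each of the next two lemmas has a mirror version, obtained by exchanging the arms and negating $X$ and $w$.

**Lemma 5.1** *Let $x$ be a grid state and $\beta\ge\Theta^{-3}$. Suppose $\beta^2e^{5\Theta\beta/2}\le k/L$, $\ T_2^2\le t\beta^2/L^2$ and $X\le\beta$. Then $g_2(x)$ is negligible.*

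Lemma 5.1 shows that the forced exploration in BT is essentially free. The next lemma is the main structural result.

**Lemma 5.2** *Let $x,x'$ be grid states with $t\ge s$, $k\ge r$, $|X|\le2\Theta$ and*
$$A\big(|T-T'|/k+r\big)\le X'-X\le1/A .$$
*If $w(x)\ge Ar^2$, then $w(x')\ge w(x)/2$. In all cases, $g_2(x')\ge g_2(x)/2-Ar^2$.*

So a change in the sample counts is offset by a *proportional* change in the evidence $X$. Brownian scaling alone would suggest a square-root change.

**Theorem 5.3 (Regret)** *The scaled Bayes regret of $\mathrm{BT}(\Pi,\ell)$ is at most $V_\Pi+\tilde O(\ell)$. At every $\Theta\le|\theta|\le\sqrt n$, its scaled regret is at most $1/L+\tilde O(\ell)$.*

**Theorem 5.4 (Switching cost)** *On every instance, $\mathrm{BT}(\Pi,\ell)$ makes $\tilde O(\ell^{-1/2})$ switches in expectation.*

This trade-off is optimal for every local prior whose mean gap is not too small.

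**Theorem 5.5 (Lower bound)** *There is an absolute constant $p$ with the following property. Suppose $\mathbb E_\Pi|\theta|\ge1/L$ and $S\ge1$. Every invariant policy with at most $S$ expected switches under $\Pi$ has scaled Bayes regret at least $V_\Pi+L^{-p}S^{-2}-L^pn^{-1/2}$.*

We now return to the original units and remove the prior. Let $\overline{Reg}(\pi,\Delta)$ be the supremum of $Reg(\pi,\mu)$ over instances with gap $\Delta$.

**Theorem 5.6 (Transfer)** *For every policy $\pi$ and every $1\le S\le n^{1/4}$, there is a policy $\pi'$ such that, on every instance, $C(\pi',\mu)=\tilde O(S)$ and*
$$Reg(\pi',\mu)\le\tilde O(\sqrt n/S^2)+\begin{cases}\overline{Reg}(\pi,\Delta),&\Delta\le\Theta/\sqrt n,\\ \sqrt n/L,&\Delta>\Theta/\sqrt n.\end{cases}$$

**Theorem 5.7 (Marginal regret and marginal loss)** *There is an absolute constant $p$ such that the following hold for all large $n$, all $1\le S\le n^{1/4}$ and all $1\le\lambda\le\sqrt n$.*

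*(a) Some policy has $C\le L^pS$ and $Reg\le R_n+L^p\sqrt n/S^2$ on every instance.*

*(b) Every policy with $C\le S$ on every instance has $\sup_\mu Reg\ge R_n+L^{-p}\sqrt n/S^2-L^p$.*

*(c) The minimax marginal loss satisfies*
$$L^{-p}\lambda^{2/3}n^{1/6}\le R_n(\lambda)-R_n\le L^p\lambda^{2/3}n^{1/6}.$$

## 6 Conclusion

For two Gaussian arms, marginal regret decays as the inverse square of the number of switches, and a unit switching cost adds $\tilde\Theta(n^{1/6})$ to the minimax value. The results are asymptotic, and their logarithmic factors are large. The mixtures of priors behind Theorems 5.6 and 5.7 come from an existence argument. The case of three or more arms remains open, because our proof of Lemma 5.2 needs the action values to reduce to one scalar recursion.

## A Notation

| Symbol | Meaning |
|---|---|
| $U$ | $Y_1+Y_2$, so that $X=Y_1-T_1U/t$ |
| $Z(x)$ | $\int e^{\theta X-\theta^2I/2}\,\Pi(d\theta)$ |
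| $c_1,c_2,D$ | posterior means of $\theta^-,\theta^+,\theta$ |
| $P_i^v$ | posterior transition operator for playing arm $i$ for time $v$ |
| $V^\epsilon,w^\epsilon,g_i^\epsilon$ | versions of $V,w,g_i$ when each pull lasts $\epsilon$ (the *mesh*) and $k/\epsilon$ is an integer; $w^\epsilon=(Q_2-Q_1)/\epsilon$ |
| $\Phi$ | standard normal distribution function |

An omitted mesh is $1/n$.

## B Preliminary Knowledge

**Fact B.1** We use four standard facts.

1. $R_n\ge\sqrt n/27$ [15, Theorem 15.2].
2. Let $\mathcal C$ be a convex set of continuous functions on a compact interval. Suppose every probability measure gives some member of $\mathcal C$ a nonpositive integral. Then for each $\varepsilon>0$ some member is at most $\varepsilon$ everywhere. This follows from Hahn–Banach separation.
3. For $a,c,v_0>0$, the first-passage formula for drifted Brownian motion [6] gives
$$\mathbb P\big(\inf_v(B(v)+cv)\le-a\big)=e^{-2ac},\qquad \mathbb P\big(\min_{v\le v_0}(B(v)+cv)>-a\big)\le2a(c+v_0^{-1/2}).$$
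4. $2\Phi(z)-1\ge\tanh(z/2)$ for $z\ge0$. Indeed $4\Phi(z)\Phi(-z)\le e^{-z^2/2}$, so $\ln(\Phi(z)/\Phi(-z))$ has derivative at least 1.

**Lemma B.2** *For every policy $\pi$ and $\varepsilon>0$ there is an invariant policy with the following property. On each instance, the law of its actions is within $\varepsilon$ in total variation of a mixture of laws of $\pi$ on instances with the same $\mu_1-\mu_2$.*

*Proof.* Draw $\zeta$ uniformly from $[-M,M]$. Run $\pi$ after adding $\zeta-y$ to every reward, where $y$ is the first reward. This policy is invariant, so we may take $\mu_2=0$. Given the noise and the randomness of $\pi$, the added constant is within $|y|/(2M)$ of uniform on $[-M,M]$ in total variation. Take $M$ large. ∎

For $t>0$, give $m_2$ a flat prior. The posterior of $m$ is proper, with normalizing constant proportional to
$$F(T,Y)=\frac1{\sqrt{2\pi}}\iint e^{\sum_i(m_iY_i-m_i^2T_i/2)}\,dm_2\,\Pi(d\theta)=t^{-1/2}e^{U^2/(2t)}Z(x).\tag{3}$$
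Given $\theta$, we have $m_2\sim N((U-T_1\theta)/t,\,1/t)$.

**Lemma B.3** *Given $\theta$ and the past, a pull that increases $I$ by $v$ increases $X$ by a $N(\theta v,v)$ variable. This holds under the posterior above. It also holds for invariant policies at fixed means, where the past consists of actions and reward differences. In both models the posterior of $\theta$ is proportional to $e^{\theta X-\theta^2I/2}\Pi(d\theta)$.*

*Proof.* Suppose arm 1 is played for time $\epsilon$ and returns $\xi$. The increments of $X$ and $I$ are
$$\frac{T_2}{t+\epsilon}\Big(\xi-\frac{\epsilon U}t\Big)\qquad\text{and}\qquad\frac{\epsilon T_2^2}{t(t+\epsilon)}.\tag{4}$$
In both models, $\xi-\epsilon U/t$ is conditionally $N(\epsilon\theta T_2/t,\ \epsilon(t+\epsilon)/t)$. In the first, this follows from the law of $m_2$. In the second, it holds because the average past noise is independent of the noise differences. Arm 2 is symmetric.

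These innovations generate the reward differences, and multiplying their likelihood ratios gives the stated posterior. In the first model it follows from (3). ∎

The two models therefore have the same dynamic program. The operators $P_1^v,P_2^{v'}$ commute and fix $c_1,c_2,D$. By (4), $I$ grows at rate at most 1. It grows at rate at least $s^2$ whenever the arm not being played has $T_i\ge s$.

**Lemma B.4** *We have $w^\epsilon=D$ when $k=\epsilon$. For $k\ge2\epsilon$,*
$$w^\epsilon=P_1^\epsilon(w^\epsilon)^+-P_2^\epsilon(w^\epsilon)^-.\tag{5}$$
*Hence $|w^\epsilon|\le\Theta$, $g_2^\epsilon$ is a submartingale while arm 1 is played, and $g_1^\epsilon$ is a submartingale while arm 2 is played. Moreover, $Zw^\epsilon$ is nondecreasing in $X$.*

*Proof.* Drop the superscripts. We have $Q_i=\epsilon c_i+P_iV$ and $V=Q_2-\epsilon w^+=Q_1-\epsilon w^-$. Thus
$$Q_1=\epsilon(c_1+c_2)+P_1P_2V-\epsilon P_1w^+,\qquad Q_2=\epsilon(c_1+c_2)+P_2P_1V-\epsilon P_2w^-.$$
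Subtracting gives (5). The function $Zw$ satisfies (5) with centred Gaussian convolutions in place of $P_i$, and that recursion preserves monotonicity in $X$. Its terminal value is increasing in $X$, since
$$ZD=\int\theta\sinh(\theta X)e^{-\theta^2I/2}\,\Pi(d\theta).\tag{6}$$
∎

Define the cost of committing to arm 2 for time $\varrho$ by
$$K_\varrho^\epsilon(x)=\epsilon\sum_{0\le j<\varrho/\epsilon}P_2^{j\epsilon}g_2^\epsilon(x).\tag{7}$$
As in (1), $V^\epsilon+K_\varrho^\epsilon$ is the least regret among policies that start by playing arm 2 for time at least $\varrho$.

**Lemma B.5** *Any policy can be simulated with chunks of length $\epsilon'$, the last possibly truncated, at an additional scaled regret of at most $\epsilon'|\theta|$. If $t>0$ and the meshes $\epsilon,\epsilon'$ both divide $k$, then $|K_\varrho^\epsilon(x)-K_\varrho^{\epsilon'}(x)|\le\Theta(\epsilon+\epsilon')$.*

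*Proof.* Represent each arm by a Brownian motion with drift $m_i$. Buy a chunk only when the simulated policy needs data not yet bought. Fill in intermediate values by Brownian bridges, whose law does not depend on $m_i$. Stop at the real horizon.

Each arm is then played for at most $\epsilon'$ longer than in the completed simulated run. An initial commitment to arm 2 is preserved. Apply this in both directions to $V$ and to $V+K$. ∎

## C Proof of Lemma 5.1

We use the following test policy. With time $k$ remaining, play each arm for time $\sigma$, then commit to the arm that did better on these new samples. At $|\theta|=d$, its scaled regret is
$$\frac d2\Big[k-(k-2\sigma)\big(2\Phi(d\sqrt{\sigma/2})-1\big)\Big].\tag{8}$$

The hypothesis implies $\Theta\beta\le\ln\Theta$. If only arm 1 is played from $T$, then $I$ increases by at most $T_2-I\le\beta^2/L^2$. So, from any starting value, $X$ stays within $\beta/8$ of that value except with a negligible probability $\nu_0$.

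By (5), $w^+\le\mathbf 1\{w>0\}P_1^{1/n}w^+$. Iterating, $g_2(x)$ is at most $\Theta$ times the probability that $w$ stays positive when arm 1 is played to the end.

Suppose $g_2(x)>\Theta\nu_0$. Then some such trajectory has $w>0$ and $X\le9\beta/8$ throughout. By Lemma B.4, $w>0$ at all counts $T+je_1/n$ whenever the evidence is at least $9\beta/8$. Hence, from $x^*=(T,5\beta/4)$, the optimal policy plays arm 1 to the end w.o.p. This gives
$$V(x^*)\ge kc_1(x^*)-\nu.\tag{9}$$

Condition on $|\theta|=d$ at $x^*$, and put $y=5\beta d/4$. Playing arm 1 to the end has regret $\frac{kd}2(1-\tanh y)$. Take a grid value $\sigma\in[50\beta^2,51\beta^2]$ in (8). By Fact B.1(4) and the identity $\tanh2y=(1+1/\cosh2y)\tanh y$, the test policy does better by at least
$$\frac d2\big[(k-2\sigma)\tanh2y-k\tanh y\big]\ge\frac d2\,(ke^{-2y}-4\sigma)\tanh y\ge\frac d2\,(L-204)\beta^2\tanh y\ge n^{-3}.$$
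Here we used $1/n\le d\le\Theta$. This contradicts (9). ∎

## D Proof of Lemma 5.2

We first compare two problems with the same number of remaining pulls but different meshes.

**Lemma D.1** *Let $\epsilon,\epsilon'\in[1/(2n),2/n]$, with $k/\epsilon=k'/\epsilon'$ a positive integer. Put $u=|T-T'|/k$. Suppose $t\ge s/2$, $|X|\le3\Theta$ and $\Theta^{13}u\le X'-X\le\Theta^{-13}$. If $w^\epsilon(x)\ge1/n$, then $w^{\epsilon'}(x')\ge0.9\,w^\epsilon(x)$.*

*Proof.* **Scaling.** The function $W^\epsilon=Fw^\epsilon$ of $(T,Y)$ satisfies (5) with driftless operators. These add $\epsilon$ to $T_i$ and a $N(0,\epsilon)$ variable to $Y_i$.

Lift the two states to $Y=(X,-X)$ and $Y'=(X',-X')$. Let $\kappa=\epsilon'/\epsilon=k'/k$, so that $|\kappa-1|\le u\le\Theta^{-26}$. For $\tau\in(\epsilon\mathbb N)^2$ and $\sigma\in\mathbb R^2$, put
$$f(\tau,\sigma)=W^\epsilon(T+\tau,Y+\sigma),\qquad f'(\tau,\sigma)=W^{\epsilon'}(T'+\kappa\tau,Y'+\sqrt\kappa\,\sigma).$$
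Both functions satisfy the same driftless recursion, with mesh $\epsilon$.

**Contraction.** Let $q=(f-f')^+$, $q_1=(f^+-f'^+)^+$ and $q_2=(f'^--f^-)^+$. Then $q=q_1+q_2$. Write $\langle\cdot\rangle_\tau$ for the expectation at $\tau$ over independent $\sigma_i\sim N(0,\tau_i)$. The recursion gives
$$\langle q\rangle_\tau\le\langle q_1\rangle_{\tau+\epsilon e_1}+\langle q_2\rangle_{\tau+\epsilon e_2}.$$
Summing over each diagonal $|\tau|=j\epsilon$ and iterating,
$$q(0,0)\le\sum_{|\tau|=k-\epsilon}\langle q\rangle_\tau.\tag{10}$$

**Terminal values.** Fix $|\tau|=k-\epsilon$ and suppose $\max_i|\sigma_i|\le\rho:=\Theta^4$. Let bars denote quantities at the two terminal states. Then $|\bar T-\bar T'|\le2u$, both elapsed times lie in $[1/2,1]$, and $\bar U'=\sqrt\kappa\,\bar U$ with $|\bar U|\le2\rho$. Consequently
$$|\bar X|\le4\rho,\qquad\bar X'-\bar X\ge X'-X-O(\rho u).$$

By (3) and (6), $f$ is the $\Pi$-integral of $\theta\sinh(\theta\bar X)$ times the weight
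$$\bar t^{-1/2}\exp\big(\bar U^2/(2\bar t)-\theta^2\bar I/2\big).$$
The same holds for $f'$, with the weight multiplied by $e^\alpha$, where $|\alpha|=O(\rho^2u)$.

For $d>0$, convexity and oddness of $\sinh$ give
$$e^\alpha\sinh(dy')\ge\sinh(dy)\qquad\text{whenever }y'\ge y+(e^{|\alpha|}-1)|y|.$$
Indeed, this condition implies $y'\ge e^{|\alpha|}y$ if $y\ge0$, and $y'\ge e^{-|\alpha|}y$ if $y<0$. The shift required is $O(\rho^3u)=O(\Theta^{12}u)$, which the hypothesis supplies. So $q=0$ at these terminal points.

**Tails.** The contribution of $\max_i|\sigma_i|>\rho$ to $\langle|f|\rangle_\tau$ is at most $\Theta F(T,Y)$ times the posterior predictive probability of that event. Since $U=0$, each reward increment is, given $\theta$, Gaussian with mean $O(\Theta)$ and variance $O(1/s)=O(\Theta^6)$. This probability is therefore negligible. The same argument applies to $f'$.

Finally, $F(T',Y')/F(T,Y)=1+o(1)$, because $|\partial_X\ln Z|\le\Theta$ and $|\partial_I\ln Z|\le\Theta^2$. The sum in (10) has at most $2n$ terms. Hence $w^{\epsilon'}(x')\ge(1-o(1))w^\epsilon(x)-\nu$. ∎

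*Proof of Lemma 5.2.* We remove the change of mesh by passing through commitment costs, which are stable by Lemma B.5.

Let $\gamma=w(x)\ge Ar^2$, $a=(X'-X)/3$ and $\varrho=\lceil\sqrt n\rceil/n\in[r^2,2r^2]$. Obtain $T^\circ$ from $T'$ by decreasing its larger coordinate by $\varrho$. The remaining time there is $k^\circ=k'+\varrho$. Put $\epsilon=k^\circ/(nk)=(1+o(1))/n$.

**Claim.** Fix either mesh, $\epsilon$ or $1/n$. Let $y,y'$ be states of that mesh, with counts within $2\varrho$ of $T^\circ$ and evidence within 1 of $X$. Suppose
$$0\le k(y)-k(y')\le\varrho,\qquad a/2\le X(y')-X(y)\le2a.$$
If $w(y)\ge r^2$ in that mesh, then $w(y')\ge0.89\,w(y)$.

To see this, play arm 1 from $y$ for time $k(y)-k(y')$. The evidence moves by at most $Lr$ w.o.p., and $w^+$ is a submartingale. So some endpoint $y''$ has $|X(y'')-X(y)|\le Lr$ and $w(y'')\ge w(y)-\nu$. Apply Lemma D.1 to $y''$ and $y'$ with equal meshes. Its hypotheses hold because $u\le20r$ and $a\ge Ar/3$. This proves the claim.

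We now proceed in four steps.

1. Since $|T-T^\circ|/k\le|T-T'|/k+2r$, Lemma D.1 gives $w^\epsilon(T^\circ,X+a)\ge0.9\gamma$.
2. By the claim, $w^\epsilon\ge0.801\gamma$ at all $(T^\circ+j\epsilon e_2,X'')$ with $0\le j\epsilon<\varrho$ and $|X''-X-2a|\le Lr$. For $z=(T^\circ,X+2a)$, formula (7) then gives $K_\varrho^\epsilon(z)\ge0.8\gamma\varrho$.
3. Lemma B.5 and $\gamma\varrho\ge A/n$ give $K_\varrho^{1/n}(z)\ge0.75\gamma\varrho$. By (7), some grid state $(T^\circ+je_2/n,X'')$ with $0\le j/n<\varrho$ and $|X''-X-2a|\le Lr$ has $w\ge0.7\gamma$.
4. The claim, applied from this state to $x'$, gives $w(x')\ge\gamma/2$. ∎

## E Proof of Regret (Theorem 5.3)

**Lemma E.1** *At grid states with $t\ge s$, $k\ge r$ and $|X|\le\Theta$, the arm $i$ requested by (2) has $g_i\le Ar^2$. The total variation of $b^*(T)$ along any run, while $k\ge r$, is $\tilde O(1)$.*

*Proof.* If $X<b(T)$, then $w(x)<Ar^2$, since otherwise $x$ would itself enter the infimum defining $b(T)$.

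If $X\ge b(T)+2Ar$, then some $x'$ in that infimum satisfies $X'+2\Theta A^3u+Ar\le X$, where $u=|T-T'|/k'$. This forces $u\le A^{-3}$. Lemma 5.2 gives $w(T,X'+A(u+r))>0$, and Lemma B.4 gives $w(x)>0$.

The additional requests forced on $\mathcal U_1$ and $\mathcal U_2$ have negligible $g_i$, by Lemma 5.1 with $\beta=\beta_0$. That lemma applies because $k\ge1/2$ there and
$$\beta_0^2e^{5\Theta\beta_0/2}=\beta_0^2\,\Theta^{15/8}=o(1/L).$$

Only states with $u\le A^{-3}$, and hence $k'\ge k/2$, can bring $b(T)$ below $\Theta$. So one pull changes $b$ by $O(\Theta A^3/(nk))$, and these changes sum to $\tilde O(1)$. A run enters and leaves each $\mathcal U_i$ at most once, which adds $O(\Theta)$. ∎

**The stop rule.** W.o.p., $|B(I)|\le L\sqrt I/4$ at all grid values of $I$. On this event, the stop rule never selects a worse arm, and it has fired once $|\theta|\sqrt I>L/2$. Thus it increases regret only negligibly.

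**Bayes regret.** Under $\Pi$, w.o.p. $|X|\le\beta_0$ in Phase 1 and $|X|\le\Theta$ throughout. Lemma 5.1 covers the pulls of Phase 1, and Lemma E.1 covers those of Phase 2. By (1), the simulated policy has Bayes regret at most $V_\Pi+Ar^2+\nu$. Buffering adds at most $\Theta\ell$. Since $\ell\ge r^2$, the first assertion follows.

**Gaps $|\theta|>\Theta L^2$.** At the end of Phase 1, $\sqrt I\ge1/(\Theta L)$. So w.o.p. the stop rule fires during Phase 1, and no chunk of the worse arm is bought. Before it fires, $\min_iT_i\le2I\le L^2/(2\theta^2)$. By the doubling schedule, the regret is at most
$$|\theta|(L^2/\theta^2+2/n)+\nu\le1/L.$$

**Gaps $\Theta\le|\theta|\le\Theta L^2$.** Take $\theta>0$; the other case is symmetric. Except with probability $e^{-2\theta\beta_0}$, we have $X>-\beta_0$ throughout. Suppose $T_2$ has just reached $L^6/\Theta^2$. While $T_1\le L^2/\Theta^2$, the counts lie in $\mathcal U_1$ and arm 1 is requested. After that, $I\ge L^2/(2\Theta^2)$, so the stop rule has fired. The simulated regret is therefore at most
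$$\Theta L^2(L^6/\Theta^2+1/n)+\theta e^{-2\theta\beta_0}+\nu\le2L^{-2}+\Theta^{-1/2}\le1/L.$$
Buffering adds at most $\Theta L^2\ell$. ∎

## F Proof of Switching Cost (Theorem 5.4)

Phase 1 makes $O(L)$ switches. By Appendix E, we may assume $|\theta|\le\Theta L^2$. Put $h=\sqrt\ell\ge r$. Divide the simulated rounds of Phase 2 into blocks of duration $\ell$. Call a block *active* if the requested arm changes after one of its rounds.

Let $\tau_1<\tau_2<\cdots$ be the simulated times at which chunks are bought. If two consecutive chunks use different arms, then $[\tau_j,\tau_{j+1})$ meets an active block. A block contains at most one purchase per arm, so it meets at most three of these intervals. It therefore suffices to bound the expected number of active blocks by $\tilde O(1/h)$.

The stop rule adds at most one active block, so we analyse the simulated policy without it. The final stretch $k<r$ involves $O(1/h)$ blocks, which we set aside.

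Before that stretch, write
$$\psi=X-b^*(T)=B(I)+J.$$
By Lemma E.1, $J=\theta I-b^*(T)$ has total variation $\tilde O(1)$. So it varies by more than $h$ in only $\tilde O(1/h)$ blocks. W.o.p., $B(I)$ oscillates by at most $Lh$ in every block. By (2), every other active block then has $|\psi|\le H:=3Ah$ throughout.

It remains to bound the time spent in this band. Let $\varphi$ be even and convex, with $\varphi(0)=0$ and $\varphi''=\mathbf 1_{[-2H,2H]}$. Then $|\varphi'|\le2H$. In one round, $B(I)$ has a conditionally centred Gaussian increment with variance in $[s^2/n,1/n]$. Since $n^{-1/2}=o(H)$,
$$\mathbb E[\varphi(\psi_{t+1/n})-\varphi(\psi_t)]\ge\frac{s^2}{4n}\,\mathbb P(|\psi_t|\le H)-2H\,\mathbb E|J_{t+1/n}-J_t|.$$
Sum over $t$, and use $\varphi(\psi)\le2H|\psi|$ and $\mathbb E|\psi|=\tilde O(1)$ at the last time. The expected time in the band is $\tilde O(h)$. So the expected number of blocks contained in it is $\tilde O(h/\ell)=\tilde O(1/h)$. ∎

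## G Proof of the Lower Bound (Theorem 5.5)

Let $\mathcal E\ge0$ be the policy's scaled Bayes regret minus $V_\Pi$. Write $g(t)=g_{i_t}(x_t)$, so that $\mathcal E=\frac1n\mathbb E\sum_tg(t)$. Fix a grid length $\ell=h^2$ with $r\le h\le A^{-4}$. We prove that, for an absolute $c>0$,
$$c\,\ell/L^2\le15\,\mathcal E+\tilde O(\ell^{3/2}S+r^2).\tag{11}$$
We may assume $\mathcal E\le\ell$. Put $k_1=\Theta^{-5}$ and $\beta_1=\sqrt{k_1}/L$.

The proof follows the commitment cost $K=K_\ell$. It starts near zero and ends at about $\ell$. We show that its growth must be paid for by regret or by switches.

**Lemma G.1** *Let $x$ be a grid state with $k\ge2k_1$, $|X|\le\Theta$ and $T_i\ge s$. Let $x'$ be a grid state with $T'\ge T$, $|T'-T|\le\ell$ and $|X'-X|\le Lh$. Then $g_i(x')\le2g_i(x)+\tilde O(h)$.*

*Proof.* By symmetry take $i=2$. Play arm 1 from $x'$ for time at most $A^{-3}$. Stop at the first elapsed grid time $\sigma$ at which the current state $y$ satisfies
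$$X(y)\le X-A\big(r+(\ell+\sigma)/k_1\big).$$
W.o.p. the overshoot is at most $Lh$, so $X-X(y)\le1/A$. Lemma 5.2, applied from $y$ to $x$, then gives $g_2(y)\le2g_2(x)+2Ar^2$.

Along this run, $I$ grows at rate at least $s^2$. W.o.p., $B$ moves by at most $h$ between consecutive observations. So failure to stop implies, up to a negligible event, that a Brownian motion with drift $\tilde O(1)$ stays above $-\tilde O(h)$ for time $s^2A^{-3}/2$. By Fact B.1(3), this has probability $\tilde O(h)$. Optional stopping for the submartingale $g_2\le\Theta$ completes the proof. ∎

**An identity.** We have $K=\ell c_2+P_2^\ell V-V$ and $g_i/n=c_i/n+P_i^{1/n}V-V$. Commutation gives
$$P_i^{1/n}K-K=\tfrac1n(P_2^\ell g_i-g_i).$$
Let $t_*$ be the last grid time with $k\ge2k_1$. Let $\tau$ be the first time at which $T_2\ge s$, capped at $t_*$. Then
$$\mathbb EK(x_{t_*})\le\mathbb EK(x_\tau)+\frac1n\,\mathbb E\sum_{\tau\le t<t_*}P_2^\ell g_{i_t}(x_t).\tag{12}$$

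**The initial value.** While $\min_iT_i\le2s$, we have $I\le2s$ and hence $|X|\le\beta_1$ w.o.p. Lemma 5.1 with $\beta=\beta_1$, together with (7), shows that $\mathbb EK(x_\tau)$ is negligible.

**The final value.** Apply (8) at the start, with $\sigma$ a grid value near $1/4$. Since $\mathbb E|\theta|\ge1/L$,
$$V_\Pi\le\tfrac12\mathbb E|\theta|-\Omega\big(\mathbb E\min(|\theta|,\theta^2)\big)\le\tfrac12\mathbb E|\theta|-\Omega(L^{-2}).$$
On the other hand, $c_i\ge(c_1+c_2-|D|)/2$ and $|D|$ is a submartingale. Hence
$$V_\Pi+\mathcal E\ge\tfrac12\mathbb E|\theta|-\tfrac12\mathbb E|D(x_{t_*})|-2k_1\Theta.$$
As $D$ has mean zero, it follows that $\mathbb ED^+(x_{t_*})=\Omega(L^{-2})$.

From a state $x$ at time $t_*$, any continuation has regret
$$kc_1(x)+\tfrac1n\,\mathbb E\sum_t D(x_t)\mathbf 1\{i_t=2\}.$$
In particular, $V(x)\le kc_1(x)$. If $X\ge L\sqrt{k_1}$, then $X$, and hence $D$, stays positive until the horizon w.o.p. In that case $K(x)\ge\ell D(x)-\nu$. Otherwise (6) gives $D^+(x)\le\Theta^2X^+\le L^{-4}$, while $K(x)\ge0$. Therefore
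$$\mathbb EK(x_{t_*})=\Omega(\ell/L^2).\tag{13}$$

**The increments.** Put $\ell'=\lceil A^3\rceil\ell$. Let $\mathbb E_t$ condition on the history up to and including the choice of $i_t$. Let $p_t$ be the conditional probability of a switch in $(t,t+\ell']$. We claim that, w.o.p., for all $\tau\le t<t_*$,
$$P_2^\ell g_{i_t}(x_t)\le2g(t)+\mathbb E_tg(t+\ell)+12\,\mathbb E_tg(t+\ell')+\tilde O(h)\,p_t+3Ar^2.\tag{14}$$
Here $T_2\ge s$, and we may assume $|X|\le\Theta$. Playing arm 2 for time $\ell$ moves $X$ by at most $Lh$ w.o.p. There are four cases.

*Case 1: $i_t=2$.* Let $x'$ be the state that playing arm 2 for time $\ell$ would reach. If the policy does not switch, then $g_2(x')=g(t+\ell)$. If it switches, bound $g_2(x')$ by Lemma G.1.

*Case 2: $i_t=1$ and $T_1<s$.* Then $I<s$, even after further pulls of arm 2. The left side of (14) is negligible, by the mirror of Lemma 5.1 with $\beta=\beta_1$.

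*Case 3: $i_t=1$, $T_1\ge s$ and $p_t\ge1/6$.* Lemma G.1 gives (14) directly.

*Case 4: $i_t=1$, $T_1\ge s$ and $p_t<1/6$.* Choose $x'=(T+\ell e_2,X')$ with $|X'-X|\le Lh$ and $g_1(x')\ge P_2^\ell g_1(x_t)-\nu$. Let $y$ be the state that playing arm 1 for time $\ell'$ from $x_t$ would reach.

Given $\theta$, the increment $X(y)-X$ is Gaussian. Its standard deviation is at least $s\sqrt{\ell'}\ge\Theta Ah$ and at most $\sqrt{\ell'}=o(1/A)$. Its mean is $o(1)$ standard deviations. So with probability at least $1/3$,
$$3Ah\le X-X(y)\le1/(2A).$$
Since $(\ell+\ell')/k_1\le h$, the mirror of Lemma 5.2 then gives $g_1(y)\ge g_1(x')/2-Ar^2$. With probability at least $1/6$, this event occurs and the policy does not switch. Hence
$$\mathbb E_tg(t+\ell')\ge\tfrac16\big(g_1(x')/2-Ar^2\big),$$
which proves (14).

**Summation.** Each switch lies in $(t,t+\ell']$ for at most $n\ell'$ grid times $t$. Thus $\frac1n\sum_t\mathbb Ep_t\le\ell'S$. Combining (12), (13) and (14) gives (11).

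Now take $\ell=\lfloor nL^{-q}S^{-2}\rfloor/n$ for a large absolute constant $q$. If $\ell<r^2$, the theorem follows from $\mathcal E\ge0$. Otherwise (11) applies, and its switching term is at most half its left side. So $\mathcal E\ge\Omega(\ell/L^2)-\tilde O(r^2)$, as required. ∎

## H Proof of Marginal Loss (Theorems 5.6 and 5.7)

Fix $\ell$. Let $\mathcal P$ be the set of finite mixtures of the policies $\mathrm{BT}(\Pi,\ell)$, over local priors $\Pi$, with the arms labelled at random. Every member is invariant and has regret that is even and continuous in $\theta$. Every member also satisfies Theorem 5.4 and the large-gap bound of Theorem 5.3.

Suppose $f\ge0$ is continuous on $[0,\Theta]$ and $\int f(|\theta|)\,d\Pi\ge V_\Pi$ for all local $\Pi$. By Theorem 5.3 and Fact B.1(2), some policy in $\mathcal P$ has
$$\text{scaled regret}\le f(|\theta|)+\tilde O(\ell)\qquad\text{for all }|\theta|\le\Theta.\tag{15}$$
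Gaps $|\theta|<1/n$ are covered because their scaled regret is below $1/n$.

**Theorem 5.6.** Replace $\pi$ by the invariant policy of Lemma B.2, with $\varepsilon$ small, and label the arms at random. Let $f$ be its scaled regret. Apply (15) with $\ell=\lceil n/S^2\rceil/n$. ∎

**Theorem 5.7, upper bounds.** Apply Theorem 5.6 to a policy with worst-case regret at most $R_n+1$. Since $\sqrt n/L\le R_n$ by Fact B.1(1), part (a) follows. The choice $S=(\sqrt n/\lambda)^{1/3}$ gives the upper bound in (c).

**Theorem 5.7, lower bounds.** Let $v^*$ be the supremum of $V_\Pi$ over local priors. Apply (15) with $f\equiv v^*$ and $\ell=\lceil\sqrt n\rceil/n$. This gives
$$R_n/\sqrt n\le\max(v^*,1/L)+\tilde O(n^{-1/2}).$$
Since $R_n/\sqrt n\ge1/27$, some local prior satisfies
$$V_\Pi\ge R_n/\sqrt n-\tilde O(n^{-1/2}).$$
It also satisfies $\mathbb E_\Pi|\theta|\ge V_\Pi\ge1/L$. Lemma B.2 and Theorem 5.5 now give (b).

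For (c), Lemma B.2 again lets us consider an invariant policy. Let $S$ be its expected number of switches under this prior. By Theorem 5.5, its average regret plus switching cost is at least
$$R_n+L^{-p}\frac{\sqrt n}{\max(S,1)^2}+\lambda S-\tilde O(1).$$
If $S\le(\sqrt n/\lambda)^{1/3}$, the second term is at least $L^{-p}\lambda^{2/3}n^{1/6}$. Otherwise the third term is at least $\lambda^{2/3}n^{1/6}$. Since $\lambda\ge1$, the $\tilde O(1)$ term is absorbed by enlarging $p$. ∎
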